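\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Rs}{R^{\star}}
\newcommand{\Fs}{F^{\star}}
\newcommand{\Ds}{D^{\star}}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Reference for Exponentially Large Batches in DNA Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of synthesizing a batch of DNA strands is the length of their shortest common supersequence. Elishco and Huleihel considered polynomially many random strands of length $n$ with homopolymer runs of length at most $k$. They showed that the cost is $(C\pm\epsilon)n$, and that the periodic reference $\overline{\mathsf{ACGT}}$ is optimal to this accuracy.

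For a fixed alphabet and fixed $k$, we remove the upper limit on the batch size $M$ and give the leading constant as a function of the rate $(\log M)/n$. Our main result concerns alphabets of at least three letters and rates bounded away from zero and from the capacity of the constraint, and lying between them. There we replace the error $\epsilon n$ by a rounding error: with probability tending to one, the cost is
\[
\Big\lceil \gamma n-\frac{\log n}{2\theta}-\frac{\log\log n}{\theta}+c_\star+o(1)\Big\rceil ,
\]
where $\gamma,\theta,c_\star$ are explicit functions of the rate. In this range the periodic reference is not optimal. It loses $\theta^{-1}\log\log n$ cycles, up to a term bounded in probability. The displayed value is attained by a reference that is periodic except at a bounded, explicit number of places, where two adjacent letters of the period are exchanged.
\end{abstract}

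\section{Introduction}

Writing is a major expense in DNA data storage. An array-based synthesizer grows many strands at once. It reads a \emph{reference} sequence, one nucleotide per cycle, and appends that nucleotide to every strand that needs it next. A batch can therefore be produced exactly when each of its strands is a subsequence of the reference. The least possible number of cycles is called the \emph{cost} of the batch.

Stored data is usually randomized, and it is encoded so as to avoid long \emph{homopolymer runs}, which cause sequencing errors. Elishco and Huleihel \cite{EH} accordingly modeled a batch as $M$ independent samples of length $n$ from the entropy maximizing measure of a run length constraint. Their main theorem, for $M$ polynomial in $n$, says that the cost is $(C\pm\epsilon)n$ for some constant $C$ and that the periodic reference achieves this. It leaves open what happens for larger batches, and whether a reference tailored to the batch can beat the periodic one.

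\subsection{Main Conceptual and Technical Contributions}

We fix the alphabet size $r$ and the maximal run length $k$. We allow unconstrained strands ($k=\infty$), and exclude only the case $(r,k)=(2,1)$, in which there are just two strands.

Theorem~\ref{th:all} extends the theorem of \cite{EH} to every batch size above a constant, with an explicit leading term. Theorem~\ref{th:exact}, the main result, treats exponentially large batches at rates below capacity. For $r\ge3$ it confines the cost to two consecutive integers, and to a single integer unless an explicit real number is close to an integer. It also describes a reference that meets the upper bound, and finds the loss of the periodic reference. For $r=2$ it determines the cost up to $O(\log\log n)$.

The proof describes an arbitrary reference by its \emph{defects}, the cycles in which it does not play the least recently played letter. An exact identity shows that removing the last defect never makes a random strand less likely to fit. In the exponential range, the cheapest well separated defect multiplies the probability of not fitting by an explicit constant $w>1$. On the other hand, each defect can be placed in about $n$ positions, and for $r\ge3$ different placements fail on almost disjoint sets of strands. The first and second moment methods balance these two effects at the same point.

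\subsection{Related Work}

Jiang and Li \cite{JL} showed that $n$ uniform quaternary strands have expected cost $2.5n\pm O(n^{0.707})$. The closest earlier work, besides \cite{EH}, is that of Makarychev, R\'acz, Rashtchian and Yekhanin \cite{MRRY}. For uniform quaternary strands and $5e^{45}n\le M\le5ne^{4n/25}$, they proved that with high probability
\[
2.5n+\tfrac15\sqrt{n\log(M/5n)}\ \le\ \cost\ \le\ 2.5n+3\sqrt{n\log M},
\]
and they gave similar bounds for $k=1$. These are the best bounds we know of for exponential $M$, where they differ by a multiple of $n$.

That the periodic reference is best among references \emph{fixed in advance} is classical for $k=\infty$ \cite{HR}. It appears as a stochastic domination in \cite{MRRY} for $k\in\{1,\infty\}$ and in \cite{EH} for finite $k$. We prove a stronger form, which holds after an arbitrary prefix. The passage from domination to a lower bound on the cost by a union bound, used in Theorem~\ref{th:all}, is from \cite{MRRY}. That paper also uses two cyclic orders of the alphabet, for different batches.

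A separate line of work chooses the strands so as to make synthesis cheap \cite{Lenz,LMRS}. In particular, Li, Yu and Ge \cite{LYG} recently found, up to $O(1)$, the least synthesis time of an unconstrained code of prescribed exponential size over at least three letters. For that problem the periodic reference is exactly optimal. Our analytic tools are standard: exponential tilting as in Bahadur and Ranga Rao \cite{BR}, and the spectral method for Markov chains \cite{Nag,Mil}. Our encoding of references is the move-to-front transform \cite{BSTW}.

\subsection{Organization}

Section~\ref{sec:setup} defines the model and states the two theorems. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:end} lists the cases that the exact formula does not cover.

\section{Setup and Problem Statement}\label{sec:setup}

Fix $r\ge2$ and $k\in\{1,2,\dots\}\cup\{\infty\}$ with $(r,k)\ne(2,1)$. Let $\Sigma=\{0,\dots,r-1\}$, and let $\Rs=\overline{01\dots(r-1)}$ be the periodic reference. Logarithms are natural, and $1/\infty=0$.

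\begin{definition}[Cost]
For a multiset $\cS$ of words, $\cost(\cS)$ is the least length of a word containing every member of $\cS$ as a subsequence. The least length of a prefix of $\Rs$ with this property is $\cost_{\Rs}(\cS)$.
\end{definition}

\subsection{The Run Length Constrained System}

A strand $S=S_1S_2\dots$ is \emph{admissible} if no run of equal letters is longer than $k$. We present this system by a graph with states $(S_j,\ell_j)$, where $\ell_j\in\{1,\dots,k\}$ is the current length of the run. For $j\ge2$, define the \emph{increment} $Y_j\in\{1,\dots,r\}$ by $Y_j\equiv S_j-S_{j-1}\pmod r$. An increment $Y<r$ resets $\ell$ to $1$. The increment $Y=r$ is a repeat, and changes $\ell$ to $\ell^+=\ell+1$. When $k=\infty$ there is no need to record run lengths, so we keep the single value $\ell=\ell^+=1$.

The periodic reference prints $S_n$ in cycle
\begin{equation}\label{eq:tau}
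\tau_n=(S_1+1)+Y_2+\dots+Y_n .
\end{equation}
An admissible word has at least $\lfloor(n-1)/k\rfloor$ changes of letter, so the largest value of $\tau_n$ is $rn-\lfloor(n-1)/k\rfloor$.

\subsection{The Markov Measure and Its Tilts}

For real $\theta$, put $x=e^\theta$ and $\sigma=x+\dots+x^{r-1}$. Define $y>0$ and $\chi_\ell$ by
\begin{equation}\label{eq:y}
\sigma\sum_{i=1}^{k}y^ix^{r(i-1)}=1,\qquad \chi_\ell=\sum_{i=1}^{k-\ell+1}y^ix^{r(i-1)} .
\end{equation}
For finite $k$ we have $\chi_1>\dots>\chi_k>\chi_{k+1}=0$, and transitions to $\ell=k+1$ are omitted throughout. Since $\chi_\ell=y(\sigma\chi_1+x^r\chi_{\ell^+})$, we obtain a Markov chain $\pr_\theta$ by giving probability
\begin{equation}\label{eq:step}
y\,x^Y\chi_{\ell'}/\chi_\ell
\end{equation}
to an increment $Y$ that leads from $\ell$ to $\ell'$. In this chain a run has length $i$ with probability $\sigma y^ix^{r(i-1)}$. Let $\nu=\nu(\theta)$ be the mean run length, and let $\eta^\theta$ be the stationary law of $\ell$. For finite $k$, $\eta^\theta_\ell=\nu^{-1}\sum_{i=\ell}^k\sigma y^ix^{r(i-1)}$.

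At $\theta=0$ write $\lambda=1/y$ and $\phi_\ell=\chi_\ell$. These are the Perron eigenvalue and a right Perron eigenvector of the presenting graph. Hence $\log\lambda$ is the capacity, and the stationary version of $\pr_0$ is the entropy maximizing measure $\mu$ used in \cite{EH}; see \cite[Ch.~3]{MRS}. Under $\mu$, the letter $S_1$ is uniform and $\ell_1\sim\eta^0$ is independent of it. From state $\ell$, a repeat has probability $p_\ell$ and each other letter has probability $q_\ell$, where
\[
p_\ell=\frac{\phi_{\ell^+}}{\lambda\phi_\ell},\qquad q_\ell=\frac{\phi_1}{\lambda\phi_\ell}.
\]
The symbols $\pr$ and $\E$ refer to $\mu$. We regard a strand as the first $n$ letters of an infinite sample.

Set $z=\lambda y$, $\psi_\ell=\chi_\ell/\phi_\ell$ and $\Lambda(\theta)=-\log z$. By \eqref{eq:step}, each step satisfies
\begin{equation}\label{eq:tilt}
\pr_\theta(\text{step})=\pr(\text{step})\cdot z\,x^Y\psi_{\ell'}/\psi_\ell ,
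\qquad\text{so}\qquad
z\big(q_\ell\sigma\psi_1+p_\ell x^r\psi_{\ell^+}\big)=\psi_\ell .
\end{equation}
Differentiating \eqref{eq:y} shows that $\Lambda'(\theta)$ is the stationary mean of $Y$ under $\pr_\theta$. In particular $z<1$ for $\theta>0$. We check in Section~\ref{sec:queue} that $\Lambda''>0$.

As $\theta\to\infty$, \eqref{eq:y} gives $yx^r\sim x^{1/k}$, so $\Lambda(\theta)=(r-1/k)\theta-\log\lambda+o(1)$. By convexity, $\Lambda'(\theta)\to r-1/k$, and
\[
I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)
\]
increases from $0$ to $\log\lambda$ on $[0,\infty)$. We can thus define a continuous function on $[0,\infty]$ by
\[
\gamma(\rho)=\begin{cases}\Lambda'(\theta),&\text{if }\rho=I(\theta)\text{ with }\theta\ge0,\\ r-1/k,&\text{if }\rho\ge\log\lambda.\end{cases}
\]

\subsection{Problem Statement and Main Results}

Let $\cS$ consist of $M$ independent strands of length $n$ drawn from $\mu$, and call $\rho=(\log M)/n$ its \emph{rate}.

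\begin{theorem}[All batch sizes]\label{th:all}
For every $\epsilon>0$ there are $M_0,n_0$ such that, for all $M\ge M_0$ and $n\ge n_0$, with probability at least $1-1/n$,
\[
(\gamma(\rho)-\epsilon)n\le\cost(\cS)\le\cost_{\Rs}(\cS)\le(\gamma(\rho)+\epsilon)n .
\]
If moreover $M\ge n^2\lambda^n$, then with probability at least $1-1/n$ both costs equal $rn-\lfloor(n-1)/k\rfloor$.
\end{theorem}

For polynomial $M$ this is the theorem of \cite{EH}, with its constant identified as $C=\gamma(0)=r-r/(2\nu(0))$.

For $0<\rho<\log\lambda$, let $\theta>0$ solve $I(\theta)=\rho$, and write $\gamma=\Lambda'(\theta)$. Define
\begin{gather*}
w=1+\frac{x-1}{\gamma}\Big(1-\frac1x+\frac1{\sigma\nu}\Big),\qquad
\Ds=\Big\lceil\frac1{w-1}\Big\rceil,\qquad \beta=\Ds w^{-\Ds},\\
\alpha=\frac{z(\sigma+x^r)}{r(x-1)\sqrt{2\pi\Lambda''(\theta)}}
\Big(\sum_\ell\eta^0_\ell\psi_\ell\Big)\Big(\sum_\ell\frac{\eta^\theta_\ell}{\psi_\ell}\Big).
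\end{gather*}
Comparing consecutive terms shows that $\beta$ is the maximum of $Dw^{-D}$ over integers $D\ge0$. Finally, put
\begin{equation}\label{eq:t}
t^\circ=\gamma n-\frac{\log n}{2\theta}-\frac{\log\log n}{\theta}+\frac1\theta\log\frac\alpha\beta .
\end{equation}
We write $O_{\pr}(1)$ for a term that is bounded in probability.

\begin{theorem}[Optimal cost and optimal reference]\label{th:exact}
Fix $\delta,\epsilon>0$, and let $n\to\infty$ with $\delta\le\rho\le\log\lambda-\delta$. If $r\ge3$, then with probability tending to one
\begin{equation}\label{eq:main}
\lceil t^\circ-\epsilon\rceil\ \le\ \cost(\cS)\ \le\ \lceil t^\circ+\epsilon\rceil .
\end{equation}
The upper bound is attained by a reference that starts as $\Rs$ and is periodic except at $\Ds$ places, at each of which two adjacent letters of the period are exchanged. In contrast,
\begin{equation}\label{eq:per}
\cost_{\Rs}(\cS)=\gamma n-\frac{\log n}{2\theta}+O_{\pr}(1).
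\end{equation}
The lower bound in \eqref{eq:main} and the estimate \eqref{eq:per} also hold for $r=2$.
\end{theorem}

Thus, for $r\ge3$, the cost equals $\lceil t^\circ\rceil$ with probability tending to one whenever $t^\circ$ stays away from the integers.

\begin{example}
Take $r=4$, $k=\infty$ and $M=\lceil e^{\rho_0n}\rceil$, where $\rho_0=\frac{49}{15}\log2-\log\frac{15}2\approx0.249$. The rate $\rho_0$ corresponds to $x=2$, $\gamma=49/15$, $\Lambda''=194/225$, $w=57/49$ and $\Ds=7$. With probability tending to one,
\[
\cost(\cS)=\Big\lceil\tfrac{49}{15}n-\tfrac12\log_2n-\log_2\log n+c_\star+o(1)\Big\rceil,
\]
where $c_\star=\log_2(\alpha/\beta)\approx-2.50$.
\end{example}

\section{Proofs of Theorems \ref{th:all} and \ref{th:exact}}\label{sec:proofs}

We first represent synthesis with an arbitrary reference as a product of matrices. We then state Theorem~\ref{th:fail}, which describes the probability that one strand does not fit into a given reference, and deduce both main theorems from it. The last subsection proves Theorem~\ref{th:fail}.

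The letters $c,K$ denote positive constants whose values may change. They may depend on $r$, $k$ and a compact range for $\theta$, and on the bound for the number of defects when that number is assumed bounded. All $o(1)$ terms are uniform over this range and over the references considered.

\subsection{Constructing the Transfer Matrices of a Reference}\label{sec:queue}

Keep the letters in a queue, initially $(0,1,\dots,r-1)$, with \emph{ranks} $1,\dots,r$ from front to back. After cycle $t$, move the letter $R_t$ just played to the back. Let $d_t+1$ be its rank before the move. The map $R\mapsto(d_1,\dots,d_T)$ is a bijection from $\Sigma^T$ to $\{0,\dots,r-1\}^T$, and it sends the prefix of $\Rs$ to the zero sequence. We call $t$ a \emph{defect} if $d_t\neq0$, and a \emph{swap} if $d_t=1$.

\begin{example}
The reference $\mathsf{ACGT\,ACGT\,CAGT\,CAGT}$ has one defect, a swap at $t=9$. In general, a swap changes the period $(a_1,a_2,a_3,\dots,a_r)$ to $(a_2,a_1,a_3,\dots,a_r)$.
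\end{example}

Embed an infinite strand greedily in $R$, and let $N_t$ be the number of letters printed in the first $t$ cycles. The letter $S_{N_t+1}$ is \emph{pending}. The \emph{state} at time $t$ is $X_t=(i,\ell)$, where $i$ is the rank of the pending letter and $\ell=\ell_{N_t+1}$. A cycle with $d_{t+1}=d$ acts as follows.
\begin{itemize}
\item If $i\le d$, the state is unchanged.
\item If $i>d+1$, the state becomes $(i-1,\ell)$.
\item If $i=d+1$, a letter is printed. The state becomes $(i',1)$ with probability $q_\ell$ for each $i'<r$, and $(r,\ell^+)$ with probability $p_\ell$.
\end{itemize}
For finite $k$ the state $(r,1)$ occurs only at time $0$, and we leave it out of the matrices below. Let $B_d(u)$ be the transition matrix with every printing transition multiplied by $u$. Then
\begin{equation}\label{eq:B}
\E\,u^{N_T}=b(u)B_{d_2}(u)\cdots B_{d_T}(u)\1,
\end{equation}
where $b(u)$ is the row vector with entries $\E[u^{N_1};X_1=\cdot\,]$. By symmetry, $b$ does not depend on $R$. Similarly, let $A(u)$ be the transition matrix of $\ell$ under $\mu$, with each increment $Y$ weighted by $u^Y$. By \eqref{eq:tau},
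\begin{equation}\label{eq:A}
\E\,u^{\tau_n}=\frac{u+\dots+u^r}{r}\,\eta^0A(u)^{n-1}\1 .
\end{equation}
Put $v(i,\ell)=x^i\psi_\ell$. Equation \eqref{eq:tilt} gives the Perron eigenvectors:
\begin{equation}\label{eq:eig}
A(x)\psi=z^{-1}\psi,\qquad B_0(z)v=x^{-1}v .
\end{equation}

We need a local limit theorem that tolerates a few defects.

\begin{lemma}\label{lem:llt}
Let $G_0(u),\dots,G_{r-1}(u)$ be square matrices and $b(u)$ a row vector, whose entries are polynomials with nonnegative coefficients. View each monomial $u^j$ in $G_0$ as an edge of weight $j$. Assume that $G_0(1)$ is primitive, and that the pairs (length, weight) of its closed walks generate $\mathbb Z^2$. Let $\kappa(u)$ be the Perron eigenvalue of $G_0(u)$, and let $m,V$ be the first two derivatives of $\log\kappa$ with respect to $\log u$. Then $V>0$.

Suppose further that $Z(u)=b(u)G_{d_1}(u)\cdots G_{d_T}(u)\1=\sum_jZ_ju^j$ is not identically zero, and that $D\le\log^2T$ of the $d_t$ are nonzero. Then, as $T\to\infty$,
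\[
\frac{Z_ju^j}{Z(u)}=\frac{e^{-(j-mT)^2/(2VT)}+o(1)}{\sqrt{2\pi VT}},
\]
uniformly in $j$, in $(d_t)$, and in $u$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{IEEEproof}
The number $V$ is the asymptotic variance of the weight in a finite irreducible Markov chain. It vanishes only if every closed walk has weight $m$ times its length, which is excluded.

Suppose that $G_0(ue^{\mathrm i\xi})$ has spectral radius $\kappa(u)$. By Wielandt's theorem \cite[Thm.~8.4.5]{HJ}, it is conjugate to $e^{\mathrm i\zeta}G_0(u)$ by a diagonal unitary matrix, for some real $\zeta$. Then $\xi\cdot\text{weight}\equiv\zeta\cdot\text{length}\pmod{2\pi}$ on all closed walks, so $\xi\equiv0$. By compactness, for each $\xi_0>0$,
\begin{equation}\label{eq:far}
\|G_0(ue^{\mathrm i\xi})^t\|\le K\kappa(u)^te^{-ct}\qquad(\xi_0\le|\xi|\le\pi,\ t\ge0).
\end{equation}

In a complex neighborhood of $u$, the eigenvalue $\kappa$ remains simple and dominant. The matrices $G_0^t/\kappa^t$ are therefore analytic and bounded there, uniformly in $t$, and so they are uniformly Lipschitz near $u$. At $u$ they converge to a positive matrix, so their nonzero entries are bounded below uniformly in $t$. An entry that vanishes at $u$ vanishes identically. Hence, for $|\xi|\le\xi_0$ with $\xi_0$ small, replacing $u$ by $ue^{\mathrm i\xi}$ multiplies each entry of $G_0^t$ by
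\[
\big(\kappa(ue^{\mathrm i\xi})/\kappa(u)\big)^t\,(1+O(|\xi|)).
\]
The same holds for each $G_d$ with $t=1$, and for $b$ with $t=0$.

Group $Z$ into $b$, at most $D+1$ powers of $G_0$, and $D$ other matrices, and expand over the intermediate states. At $u$ all terms are nonnegative. Therefore $Z(ue^{\mathrm i\xi})/Z(u)$ equals $(\kappa(ue^{\mathrm i\xi})/\kappa(u))^T$ times a convex combination of products of at most $2D+2$ factors $1+O(|\xi|)$.

For $|\xi|\le T^{-2/5}$, this ratio is $(1+o(1))e^{\mathrm imT\xi-VT\xi^2/2}$. For $T^{-2/5}\le|\xi|\le\xi_0$, its modulus is at most $K^{D+1}e^{-cT^{1/5}}$. For $\xi_0\le|\xi|\le\pi$, the same expansion and \eqref{eq:far} give the bound $K^{D+1}e^{-c(T-D)}$. Both bounds are $o(T^{-1/2})$, and Fourier inversion finishes the proof.
\end{IEEEproof}

The lemma applies to both \eqref{eq:B} and \eqref{eq:A}. Indeed, $B_0$ and $A$ are irreducible and have a loop. If $r\ge3$ or $k=\infty$, then $B_0$ has closed walks with (length, weight) equal to $(1,1)$ and $(2,1)$. Otherwise $r=2$ and $2\le k<\infty$, and it has $(1,1)$ and $(3,2)$. The matrix $A$ has the same pairs with the coordinates exchanged. By \eqref{eq:eig}, for $A$ at $u=x$ we get $m=\Lambda'(\theta)$ and $V=\Lambda''(\theta)$, which proves $\Lambda''>0$. For $B_0$ at $u=z$ we get $m=1/\Lambda'(\theta)$.

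\subsection{The Failure Probabilities Imply Theorems \ref{th:all} and \ref{th:exact}}

For $R\in\Sigma^T$, let $F(R)=\pr(N_T<n)$ be the probability that a strand is not a subsequence of $R$. Let $\Fs(T)=\pr(\tau_n>T)$ be its value for the periodic reference. The word $R$ synthesizes the whole batch with probability $(1-F(R))^M$.

Put $h=\lceil\sqrt{\log n}\rceil$ and $g=\lceil\log^2n\rceil$. Call a defect $t$ \emph{leading} if $t>h+1$ and there is no defect in $[t-h,t-1]$. Let $\cR_{T,D}$ be the set of words in $\Sigma^T$ that have exactly $D$ defects, all of them swaps at multiples of $g$ in $[g,T-g]$.

\begin{theorem}[Failure probabilities]\label{th:fail}
Part (a) holds for all $n$ and $T$. In parts (b)--(d), $n$ is large, $\theta$ lies in a compact subset of $(0,\infty)$, and $T=\Lambda'(\theta)n+O(\log n)$.
\begin{enumerate}
\item[(a)] Replacing a final segment of $(d_1,\dots,d_T)$ by zeros does not increase $F(R)$. In particular, $F(R)\ge\Fs(T)$.
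\item[(b)] $\Fs(T)=(\alpha+o(1))\,n^{-1/2}e^{n\Lambda(\theta)-\theta T}$.
\item[(c)] Let $R\in\Sigma^T$ have $D\le\log^2n$ defects, none of them in the last $h$ cycles. Then $F(R)\ge ce^{cD}\Fs(T)$. If $D$ is bounded and $L$ of the defects are leading, then $F(R)\ge(w^L-o(1))\Fs(T)$. If $D$ is bounded and $R\in\cR_{T,D}$, then $F(R)=(w^D+o(1))\Fs(T)$.
\item[(d)] Let $r\ge3$, let $D$ be bounded, and let $R,R'\in\cR_{T,D}$ be distinct. The probability $F(R,R')$ that a strand is a subsequence of neither is at most $e^{-c\log^2n}\Fs(T)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:all}]
By part (a) and a union bound,
\begin{equation}\label{eq:union}
\pr(\cost(\cS)\le T)\le r^T(1-\Fs(T))^M .
\end{equation}
If the first assertion were false, it would fail along a sequence with $n,M\to\infty$ and $\rho\to\rho_\infty\in[0,\infty]$. We show that along any such sequence the exceptional probability is exponentially small in $n$. Note that $\gamma(\rho)\to\gamma(\rho_\infty)$, and that \eqref{eq:A} and \eqref{eq:eig} give $\E e^{\theta\tau_n}\le Ke^{n\Lambda(\theta)}$ for each fixed real $\theta$.

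\emph{Upper bound.} If $\rho_\infty\ge\log\lambda$, use $\tau_n\le(r-1/k)n+1$. Otherwise choose $\theta>0$ with $I(\theta)>\rho_\infty$ and $\Lambda'(\theta)<\gamma(\rho_\infty)+\epsilon/2$. By Chernoff's bound, some strand has $\tau_n>\Lambda'(\theta)n$ with probability at most $KMe^{-nI(\theta)}$.

\emph{Lower bound.} We choose $\theta$ with $\Lambda'(\theta)>\gamma(\rho_\infty)-\epsilon/2$ and use \eqref{eq:union} with $T=\lfloor\Lambda'(\theta)n\rfloor$. If $\rho_\infty=0$, take such a $\theta<0$. Then $1-\Fs(T)\le Ke^{-nI(\theta)}$ with $I(\theta)>0$, which suffices because $M\to\infty$. If $\rho_\infty>0$, take such a $\theta>0$ with $I(\theta)<\rho_\infty$. Then $M\Fs(T)$ is exponentially large by part (b), which again suffices.

For the second assertion, every admissible word has probability at least $c\lambda^{-n}$. If $M\ge n^2\lambda^n$, all of them occur in $\cS$ except with probability at most $c^{-1}\lambda^ne^{-cn^2}$. A common supersequence $R\in\Sigma^T$ then has $F(R)=0$. By part (a), $\Fs(T)=0$, so $T$ is at least the largest value of $\tau_n$.
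\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Since $\rho+\Lambda(\theta)=\theta\gamma$, part (b) and \eqref{eq:t} give, for $T=\gamma n+O(\log n)$,
\begin{equation}\label{eq:MF}
M\Fs(T)=(1+o(1))\,\alpha n^{-1/2}e^{\theta(\gamma n-T)}=(1+o(1))\,e^{\theta(t^\circ-T)}\beta\log n .
\end{equation}
As $\pr(\cost_{\Rs}(\cS)\le T)=(1-\Fs(T))^M$, this proves \eqref{eq:per}.

\emph{Lower bound.} Let $T=\lceil t^\circ-\epsilon\rceil-1$. By \eqref{eq:MF}, there is a fixed $\epsilon'>0$ such that $M\Fs(T)\ge(1+2\epsilon')\beta\log n$ for large $n$. It is enough to prove that
\begin{equation}\label{eq:sum}
\sum_{R\in\Sigma^T}e^{-MF(R)}\to0 .
\end{equation}
Let $D$ and $L$ count the defects and the leading defects among the first $T-h$ cycles of $R$. By part (a), in bounding $F(R)$ from below we may erase the defects in the last $h$ cycles. We may also erase all defects after the first $\lfloor\log^2n\rfloor$. Part (c) then gives
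\[
MF(R)\ge c\,e^{c\min(D,\lfloor\log^2n\rfloor)}\log n .
\]
Since $D\le T\le rn$, there is a constant $D_0$ such that the right side is at least $3D\log n$ whenever $D>D_0$ and $n$ is large. At most $r^h(rT)^D\le n^{2D}$ words have a given value $D\ge1$. So the words with $D>D_0$ contribute $o(1)$ to \eqref{eq:sum}.

Now fix $L\le D\le D_0$. Given the earlier defects, a defect that is not leading has at most $2h+1$ possible positions. The number of words with these values of $D$ and $L$ is thus at most
\[
r^h(2r)^D(2h+1)^DT^L=n^{L+o(1)} .
\]
We have $\beta w^L\ge L$ and $\beta w^L\ge\beta\ge1/w$. By part (c), each of these words satisfies
\[
MF(R)\ge(1+\epsilon')\beta w^L\log n\ge(L+\epsilon'/w)\log n .
\]
They contribute at most $n^{-\epsilon'/w+o(1)}$, and \eqref{eq:sum} follows. So far we have not used $r\ge3$.

\emph{Upper bound.} Let $T=\lceil t^\circ+\epsilon\rceil$, and let $J$ count the words in $\cR_{T,\Ds}$ that synthesize $\cS$. The number $\Ds$ is bounded, and $|\cR_{T,\Ds}|=n^{\Ds-o(1)}$. By \eqref{eq:MF}, part (c) and $\beta w^{\Ds}=\Ds$, there is a fixed $\epsilon'>0$ such that every $R\in\cR_{T,\Ds}$ has
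\[
MF(R)\le(1-\epsilon')\Ds\log n .
\]
In particular $F(R)\to0$, and $\E J\ge n^{\epsilon'\Ds-o(1)}\to\infty$. Two distinct words $R,R'\in\cR_{T,\Ds}$ both synthesize $\cS$ with probability
\[
\big(1-F(R)-F(R')+F(R,R')\big)^M\le(1-F(R))^M(1-F(R'))^Me^{2MF(R,R')} .
\]
By part (d) and \eqref{eq:MF}, $MF(R,R')\to0$ uniformly. Hence $\E J^2\le\E J+(1+o(1))(\E J)^2$, and Chebyshev's inequality gives $\pr(J>0)\to1$.
\end{IEEEproof}

\begin{remark}
Under the hypotheses of Theorem~\ref{th:exact} with $r\ge3$, testing all words of $\cR_{T,\Ds}$ for $T\le rn$ takes time $Mn^{O(1)}$. With probability tending to one, this finds a reference within one cycle of the optimum.
\end{remark}

\subsection{Proof of Theorem \ref{th:fail}}

The basic observation is that a letter nearer the front of the queue is more likely to be pending, even after a suitable weighting. Call a function $f(j,\ell)\ge0$ \emph{regular} if $\phi_\ell f(j,\ell)\le\phi_1f(j,1)$ for all $j,\ell$. For such a function, put
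\[
m^f_t(i)=\E\big[f(N_t,\ell_{N_t+1});\ \text{the pending letter at time $t$ has rank }i\big].
\]
For $s\ge1$, let $E_s$ be the event that a letter is printed in cycle $s$. Writing $\ell=\ell_{N_s}$ on this event, define
\[
P_s=\E\big[p_\ell f(N_s,\ell^+);E_s\big],\qquad Q_s=\E\big[q_\ell f(N_s,1);E_s\big].
\]
Also set $P_0=\E f(0,\ell_1)/r$. Regularity gives $0\le P_s\le Q_s$ for $s\ge1$.

\begin{lemma}\label{lem:order}
Let $f$ be regular and let $(a_1,\dots,a_r)$ be the queue at time $t$. Let $t_i\le t$ be the last cycle in which $a_i$ was played, with $t_i=0$ if there is none. Then
\begin{equation}\label{eq:m}
m_t^f(i)=P_{t_i}+\sum_{t_i<s\le t}Q_s ,
\end{equation}
and $m^f_t(1)\ge m^f_t(2)\ge\dots\ge m^f_t(r)$.
\end{lemma}

\begin{IEEEproof}
The letter $a_i$ is pending at time $t$ exactly when it became pending at some time $s\in[t_i,t]$. This $s$ is unique, and $N_t=N_s$. If $s>t_i$, the letter printed in cycle $s$ differs from $a_i$, which gives the term $Q_s$. If $s=t_i\ge1$, that letter is $a_i$ and is repeated, which gives $P_s$. If $s=t_i=0$, then $S_1=a_i$, which gives $P_0$. This proves \eqref{eq:m}.

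Either $t_i=t_{i+1}=0$, in which case $m_t^f(i)=m_t^f(i+1)$, or $t_i<t_{i+1}$. In the second case
\begin{equation}\label{eq:gap}
m^f_t(i)-m^f_t(i+1)\ge P_{t_i}+\big(Q_{t_{i+1}}-P_{t_{i+1}}\big)\ge0 ,
\end{equation}
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (a)]
It suffices to erase the last defect. Let it be $t+1$, put $d=d_{t+1}$, and let $R'$ be the word with this entry set to zero. Let $(a_1,\dots,a_r)$ be the queue at time $t$. From cycle $t+1$ on, $R'$ repeats the period $(a_1,\dots,a_r)$, while $R$ repeats $(a_{d+1},a_1,\dots,a_d,a_{d+2},\dots,a_r)$. Extend both periodically beyond $T$.

Suppose that $N_t=j<n$, and that the pending letter has run length $\ell$ and occupies slot $i$ of the period. The strand is then completed in cycle $t+i+U$, where $U$ is distributed as the sum of $n-j-1$ increments started from $\ell$. Since $\mu$ is invariant under permutations of $\Sigma$, this law does not depend on the period. Set
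\[
f_i(j,\ell)=\pr(U=T-t-i\mid j,\ell)\quad(j<n),\qquad f_i(j,\ell)=0\quad(j\ge n).
\]
Moving the pending letter from slot $i$ to slot $i+1$ raises the conditional probability of failure by $f_i(j,\ell)$. In passing from $R'$ to $R$, each of $a_1,\dots,a_d$ moves one slot later, and $a_{d+1}$ moves $d$ slots earlier. Therefore
\begin{equation}\label{eq:exch}
F(R)-F(R')=\sum_{i=1}^d\big(m_t^{f_i}(i)-m_t^{f_i}(d+1)\big).
\end{equation}

It remains to check that $f_i$ is regular. By \eqref{eq:step}, $\phi_\ell f_i(j,\ell)$ is the sum of $\lambda^{-(n-j-1)}\phi_{\ell'}$ over the sequences of $n-j-1$ increments that are allowed from $\ell$ and have total $T-t-i$. Here $\ell'$ is the final run length. Each such sequence is also allowed from $\ell=1$, and its final run length is then no larger. As $\phi$ is nonincreasing, $f_i$ is regular. By Lemma~\ref{lem:order}, \eqref{eq:exch} is nonnegative.
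\end{IEEEproof}

\begin{IEEEproof}[Proof of part (b)]
By \eqref{eq:tilt}, the $\ell$th entry of $A(x)^{n-1}\1$ is $z^{1-n}\psi_\ell$ times the $\pr_\theta$-expectation of $1/\psi_{\ell_n}$ given $\ell_1=\ell$. So \eqref{eq:A} gives
\[
\E x^{\tau_n}=(1+o(1))\,z^{1-n}\,\frac{\sigma+x^r}{r}\Big(\sum_\ell\eta^0_\ell\psi_\ell\Big)\Big(\sum_\ell\frac{\eta^\theta_\ell}{\psi_\ell}\Big).
\]
Apply Lemma~\ref{lem:llt} to \eqref{eq:A} at $u=x$, and sum over $j>T$. The weights $x^{-j}$ decay geometrically and $T=\Lambda'(\theta)n+o(\sqrt n)$, so
\[
\Fs(T)=(1+o(1))\frac{\E x^{\tau_n}}{\sqrt{2\pi\Lambda''(\theta)n}}\cdot\frac{x^{-T}}{x-1}.
\]
This is the stated formula, because $z^{-n}x^{-T}=e^{n\Lambda(\theta)-\theta T}$.
\end{IEEEproof}

For part (c) we take $f(j,\ell)=z^j\psi_\ell$. It is regular because $\phi_\ell\psi_\ell=\chi_\ell\le\chi_1$. Put
\[
\hat m_t(i)=x^tm^f_t(i),\qquad W_t=\sum_{i=1}^rx^i\hat m_t(i)=x^t\,\E\big[z^{N_t}v(X_t)\big].
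\]
Consider a cycle with $d_{t+1}=d$. The contribution of each rank $i\le d$ is multiplied by $x$, and that of each rank $i>d+1$ is unchanged. By \eqref{eq:tilt}, the contribution of rank $d+1$ changes from $x^{d+1}\hat m_t(d+1)$ to $x\hat m_t(d+1)$. With Lemma~\ref{lem:order}, this gives
\begin{equation}\label{eq:W}
W_{t+1}-W_t=(x-1)\sum_{i=1}^dx^i\big(\hat m_t(i)-\hat m_t(d+1)\big)\ \ge\ 0 .
\end{equation}
Thus $W$ never decreases, and it is constant between defects. The next two lemmas measure its growth.

\begin{lemma}\label{lem:growth}
If $R\in\Sigma^T$ has $D$ defects, then $W_T\ge ce^{cD}W_0$.
\end{lemma}

\begin{IEEEproof}
We find constants $H$ and $\zeta\in(0,1)$ such that $W_{t+1}\ge(1+\zeta)W_{t-H}$ whenever $t\ge H$ and $t+1$ is a defect. This suffices, because we can select at least $(D-H)/(H+1)$ such defects at mutual distances greater than $H$.

Write $W=W_{t-H}$, and suppose that $W_{t+1}<(1+\zeta)W$. For $t-H\le s\le t$, Lemma~\ref{lem:order} gives $\hat m_s(1)\ge c_0W$, where $c_0=1/(rx^r)$. By \eqref{eq:W},
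\[
\hat m_s(d_{s+1}+1)\ge\hat m_s(1)-\frac{\zeta W}{x-1}\ge\frac{c_0W}2 ,
\]
provided $\zeta\le(x-1)c_0/2$. The event $E_{s+1}$ says that the pending letter at time $s$ has rank $d_{s+1}+1$, so $Q_{s+1}\ge c\,m_s^f(d_{s+1}+1)$. Hence
\begin{equation}\label{eq:Q}
x^tQ_s\ge c_1W\qquad(t-H<s\le t),
\end{equation}
where $c_1>0$ does not depend on $H$ or $\zeta$.

Fix an integer $H>2/c_1$, and let $t_1,t_2$ be as in Lemma~\ref{lem:order}. If $t_1\le t-H$, then \eqref{eq:m} and \eqref{eq:Q} give $W_t\ge\hat m_t(1)\ge Hc_1W>2W$, which is impossible. So $t-H<t_1<t_2\le t$.

If $k=\infty$, then $P_{t_1}=Q_{t_1}$. If $k$ is finite, then $P_{t_2}\le(\chi_2/\chi_1)Q_{t_2}$, and $\chi_2<\chi_1$. In both cases, \eqref{eq:gap} and \eqref{eq:Q} give $\hat m_t(1)-\hat m_t(2)\ge c_2W$, with $c_2>0$ independent of $\zeta$. Since $d_{t+1}\ge1$, \eqref{eq:W} yields $W_{t+1}-W_t\ge(x-1)c_2W$. This is a contradiction once $\zeta\le(x-1)c_2$.
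\end{IEEEproof}

\begin{lemma}\label{lem:leading}
Suppose that $t>h$ and that there is no defect in $[t-h+1,t]$. Then
\[
x^t\,\E z^{N_t}=(\Gamma+o(1))W_t ,
\]
where $\Gamma=\Gamma(\theta)>0$ does not depend on the reference. If $t+1$ is a defect, then $W_{t+1}/W_t\ge w-o(1)$. If it is a swap, then $W_{t+1}/W_t=w+o(1)$.
\end{lemma}

\begin{IEEEproof}
Consider the probability vector $\Pi_t(X)=x^t\,\E[z^{N_t};X_t=X]\,v(X)/W_t$. In a cycle that is not a defect, it is multiplied by the matrix with entries $xB_0(z)_{X,X'}v(X')/v(X)$. This matrix is primitive, and it is stochastic by \eqref{eq:eig}. Since $h\to\infty$, we have $\Pi_t=\Pi+o(1)$, where $\Pi$ is its stationary law. The first claim follows, with $\Gamma=\sum_X\Pi(X)/v(X)$.

By \eqref{eq:tilt}, this stochastic matrix describes the periodic synthesis of a strand drawn from $\pr_\theta$. A letter with increment $Y$ becomes pending at rank $Y$, and spends one time step at each of the ranks $Y,Y-1,\dots,1$. The mean increment is $\gamma=\Lambda'(\theta)$. A fraction $1/\nu$ of the letters start a run, and a fraction $x/\sigma$ of those have $Y=1$. Under $\Pi$, ranks $1$ and $2$ therefore have probabilities
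\[
\frac1\gamma\qquad\text{and}\qquad\frac1\gamma\Big(1-\frac{x}{\sigma\nu}\Big).
\]
Under $\Pi_t$, rank $i$ has probability $x^i\hat m_t(i)/W_t$. So, at a defect, \eqref{eq:W} and Lemma~\ref{lem:order} give
\[
\frac{W_{t+1}}{W_t}-1\ \ge\ (x-1)x\,\frac{\hat m_t(1)-\hat m_t(2)}{W_t}=\frac{x-1}\gamma\Big(1-\frac1x+\frac1{\sigma\nu}\Big)+o(1).
\]
The inequality is an equality when $d_{t+1}=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (c)]
For large $n$ we have $T-1\ge n$, so Lemma~\ref{lem:llt} applies to \eqref{eq:B} at $u=z<1$. Here $m=1/\Lambda'(\theta)$, so $n=mT+O(\log n)$. Summing over $j<n$, with the geometric weights $z^{-j}$, gives
\[
F(R)=(1+o(1))\frac{\E z^{N_T}}{\sqrt{2\pi VT}}\cdot\frac{z^{1-n}}{1-z}.
\]
The same formula holds for the periodic reference, with the same $V$, and for that reference $W_T=W_0$. The value $W_0$ does not depend on the reference. Since the last $h$ cycles of $R$ contain no defect, the first claim of Lemma~\ref{lem:leading} gives
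\[
\frac{F(R)}{\Fs(T)}=(1+o(1))\frac{W_T}{W_0}.
\]
The first assertion now follows from Lemma~\ref{lem:growth}. The second follows from Lemma~\ref{lem:leading}, because $W$ never decreases. For the third, all defects of a word in $\cR_{T,D}$ are leading swaps, and $W$ is constant between them.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part (d)]
Let $t+1$ be the first cycle in which $R$ and $R'$ differ, say with $R'$ making the swap. Let $(a_1,\dots,a_r)$ be their common queue at time $t$. During cycles $t+1,\dots,t+g$, the word $R$ repeats $(a_1,a_2,a_3,\dots,a_r)$ and $R'$ repeats $(a_2,a_1,a_3,\dots,a_r)$.

The two greedy embeddings agree up to time $t$. Let $\cH$ be the history of the strand, including run lengths, up to and including the letter pending at time $t$. Let $\omega$ be the word formed by the next $g'=\lfloor g/r\rfloor-1$ letters. Let $U(\omega)$ be the sum of their $g'$ increments, measured in the cyclic order of $R$. Let $\tilde\pr(\omega)$ be the probability of these increments under $\pr_\theta$, started from the run length of the pending letter. Define $\tilde\pr'$ in the same way from the cyclic order of $R'$.

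Under $R$, the last letter of $\omega$ is printed in cycle $t'=t+i+U(\omega)\le t+g$, for some $1\le i\le r$. At time $t'-1$ this letter is pending and $N_{t'-1}=N_t+g'$. By \eqref{eq:eig}, a product of $s$ matrices $B_d(z)$ with boundedly many $d\ne0$ has norm at most $Kx^{-s}$. Markov's inequality therefore gives
\[
\pr(N_T<n\mid\cH,\omega)\le z^{-n}\,\E[z^{N_T}\mid\cH,\omega]\le Kz^{N_t+g'-n}x^{t+U(\omega)-T}.
\]
By \eqref{eq:tilt}, $\pr(\omega\mid\cH)z^{g'}x^{U(\omega)}\le K\tilde\pr(\omega)$. The corresponding bounds hold for $R'$. Using the smaller of the two bounds for each $\omega$, we obtain
\begin{equation}\label{eq:pair}
F(R,R')\le Kz^{-n}x^{t-T}\,\E\Big[z^{N_t}\sum_\omega\sqrt{\tilde\pr(\omega)\tilde\pr'(\omega)}\Big].
\end{equation}

Both $\tilde\pr$ and $\tilde\pr'$ are Markov chains on pairs (letter, run length), with the same starting state. Their transition laws differ at \emph{every} state. To see this, it suffices by \eqref{eq:step} and $x>1$ to find a change of letter whose increments in the two cyclic orders differ. From $a_1$ to $a_2$ the increments are $1$ and $r-1$, and from $a_2$ to $a_1$ they are $r-1$ and $1$. These differ because $r\ge3$. From $a_i$ with $i\ge3$ to $a_1$, they are $r-i+1$ and $r-i+2$.

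By the Cauchy--Schwarz inequality and compactness, at each state the geometric means of the two transition probabilities sum to at most $e^{-c}$. Summing over the letters of $\omega$ from last to first bounds the inner sum in \eqref{eq:pair} by $e^{-cg'}$. Also $\E z^{N_t}\le Kx^{-t}$. With part (b), this gives
\[
F(R,R')\le Ke^{-cg'}z^{-n}x^{-T}\le K\sqrt n\,e^{-cg'}\Fs(T).
\]
Since $g'\ge c\log^2n$, the claim follows.
\end{IEEEproof}

\section{Conclusion and Outlook}\label{sec:end}

For a fixed alphabet and run length constraint, the periodic reference is optimal to first order whenever the batch size tends to infinity. With high probability it is exactly optimal at fixed rates above capacity. At fixed rates between zero and capacity, over at least three letters, it is beaten by a reference with boundedly many swaps, and the optimal cost is given by \eqref{eq:t} up to rounding.

The formula \eqref{eq:main} does not cover rates that tend to zero or to the capacity. Nor does its upper bound cover the binary alphabet. There a swap leaves the cyclic order unchanged, so the proof of Theorem~\ref{th:fail}(d) does not apply, and our bounds leave a gap of order $\log\log n$. It would be interesting to find the coefficient of that term.

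\end{document}
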